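# Sharp Adaptive Estimation of Hall Distributions of Finite and Infinite Order

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper concerns estimation, in $\chi^2$ divergence and from i.i.d. data, of a distribution whose tail is a signed combination of finitely or infinitely many powers. The coefficients of the density must form a finite measure with a positive leading atom. The density must be positive on its support, including the left endpoint. We construct one estimator, using no model parameters, whose divergence is almost surely at most $(1+o(1))D_n/n$. Here $D_n=2\log\log n$ for finitely many terms, $D_n$ is an explicit multiple of $\log n$ when the exponents lie in a compact set of positive capacity, and $D_n=(\log n)^2/(2\pi^2)$ for unrestricted exponents. No estimator has a smaller almost sure constant throughout any of these classes.

## 1 Introduction

Heavy tails are commonly described by a leading power of $x$ followed by faster decaying corrections. The simplest such description is the Hall model [14]
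$$1-F(x)=C_1x^{-\gamma}+C_2x^{-\gamma(\rho+2)},\qquad x\ge c,\quad \rho>-1. \tag{1}$$
Politis, Vasiliev and Vorobeychikov [21] substituted a ratio estimator of $\gamma$ into (1), treating the other parameters as known. They showed that the $\chi^2$ divergence is almost surely $o(n^{-(\rho+1)/(\rho+2)+\varepsilon})$.

Hill's estimator [16] and its refinements also give polynomial rates. If only the order of the correction is specified, the minimax squared error for $\gamma$ has order $n^{-2b/(2b+1)}$, where $b=\rho+1$ [7, 15]. Adaptation to $b$ replaces $n$ by $n/\log\log n$ [4, 6]. Polynomial rates in probability for the excess distribution are given in [13].

On the logarithmic scale, (1) is a signed mixture of exponentials. For positive mixtures, maximum likelihood was studied in [17], entropy in [11], and recovery of the mixing density in [22]; see [23] for recent work on exponential families. For Gaussian and Poisson mixtures, [24] proves adaptation to finitely many components in $\chi^2$ divergence, in probability. Exact constants of the form "effective dimension divided by $n$" are familiar for analytic signals in Gaussian noise [12].

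This paper allows any number of terms in (1), even a continuum, with all parameters unknown. Under the finiteness and positivity conditions of the abstract, Theorem 1 gives the optimal almost sure rate and constant in three regimes. One estimator, which is not of plug-in type, attains all of them. For (1) with density positive at $c$, the rate of [21] becomes $2\log\log n/n$. For arbitrary exponents the rate is still $(\log n)^2/(2\pi^2n)$.

The first of these values is the one expected from the law of the iterated logarithm in a known regular parametric model. Related lower bounds are in [8, 18]. The main contributions are the sharp results for infinite order and the simultaneous adaptation, which to our knowledge are new. The results are asymptotic and concern a fixed $F$.

Several tools are borrowed. Orthogonal Müntz systems and the shift argument in Lemma 2 are classical [2, 3]. Blaschke products were related to widths in [9]. Exponential clustering of nodes and the integration argument in Section 4.1 come from rational approximation [10, 20]. We also use hold-out selection [19], Prony's method, and a ratio estimator of the type in [6, 21].

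## 2 Adaptive estimation in $\chi^2$ divergence

For a true distribution $F$ and an estimator $\tilde F$ with densities $f$ and $\tilde f$, put
$$\chi^2(F,\tilde F)=\chi^2(f,\tilde f)=\int(\tilde f-f)^2/f .$$
The divergence is infinite unless $\tilde F\ll F$. Throughout,
$$L=\log n,\qquad \ell=L^{1/10},\qquad M=\lfloor n/\ell\rfloor,\qquad N=n-1-2M .$$

### 2.1 A general scheme

Let $Y_1,\dots,Y_N,Y'_1,\dots,Y'_M$ be i.i.d. with a positive density $p$ on $[0,\infty)$. Fix a function $q>0$, a number $T>0$, and the inner product $\langle u,u'\rangle=\int_0^\infty uu'/q$. Let $V_m$, $m\in I$, be subspaces of finite dimensions $k_m$, with a distinguished index $0\in I$. All these objects are non-random and may depend on $n$. Put $d_m=\operatorname{dist}(p,V_m)$.

**Assumption (A).** We have $|I|\le e^\ell$, and for some $C_0$ and $\eta_n\to0$,
$$\sup_{[0,T]}|p/q-1|\le\eta_n,\qquad \int_T^\infty\Big(\frac{p^2}q+\frac{q^2}p\Big)\le\frac{C_0}n, \tag{2}$$
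$$\sup_{[0,T]}(u/q)^2\le C_0(k_m+k_{m'})\frac nL\|u\|^2\quad\text{for all } m,m'\in I,\ u\in V_m+V_{m'}. \tag{3}$$

Write $u^*=(u/q)1_{[0,T]}$. For an orthonormal basis $(\phi_j)$ of $V_m$, define
$$\hat p_m=\sum_j\Big(\frac1N\sum_{i\le N}\phi_j^*(Y_i)\Big)\phi_j .$$
Let $\hat m$ minimize
$$\|\hat p_m\|^2-\frac2M\sum_{i\le M}\hat p_m^*(Y_i')+\frac{k_m/\ell+\ell^4\,1\{m\ne0\}}n . \tag{4}$$
Let $\hat u$ equal $\max(\hat p_{\hat m},0)$ on $[0,T]$ and $q$ on $(T,\infty)$. The estimator is $\hat p=\hat u/\int\hat u$.

**Proposition 1** *Let (A) hold and $0\le x\le\ell$. Suppose that either $m\neq0$ and $k_m+nd_m^2\le L^3$, or $m=0$ and $k_0+nd_0^2\le\ell$. Then for $n\ge n_0$, with probability at least $1-2e^{-x}$,*
$$n\chi^2(p,\hat p)\le(1+o(1))\big(\sqrt{k_m}+\sqrt{2x}\big)^2+C\big(1+nd_m^2+\ell^4\,1\{m\ne0\}\big).$$
*Here $n_0$, $C$ and $o(1)$ depend only on $C_0$ and $(\eta_n)$.*

*Proof.* Put $p_T=p1_{[0,T]}$ and $R_m=n\|\hat p_m-p_T\|^2$. We have $Eu^*(Y_1)=\langle u,p_T\rangle$ and $Eu^*(Y_1)^2\le(1+\eta_n)\|u\|^2$. Pythagoras' theorem and (2) give
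$$R_m\le2nd_m^2+2C_0+nZ^2,\qquad Z=\sup_{u\in V_m,\ \|u\|\le1}\frac1N\sum_{i\le N}\big(u^*(Y_i)-\langle u,p_T\rangle\big).$$
Moreover, $EZ^2\le(1+\eta_n)k_m/N$.

For a separable family of centred summands bounded by $B$, with variances at most $\sigma^2$, Bousquet's inequality [5] states that
$$Z\le EZ+\sqrt{2x(\sigma^2+2B\,EZ)/N}+Bx/(3N)$$
with probability at least $1-e^{-x}$. Here $\sigma^2=1+\eta_n$, and $B\le C\sqrt{nk_m/L}$ by (3). Since $x/\sqrt L\le\ell^{-4}$, it follows that
$$R_m\le2nd_m^2+2C_0+(1+o(1))\big(\sqrt{k_m}+\sqrt{2x}\big)^2. \tag{5}$$

Next put $\xi(u)=M^{-1}\sum_iu^*(Y_i')-\langle u,p_T\rangle$, and condition on $Y_1,\dots,Y_N$. Apply Bernstein's inequality at level $e^{-2\ell}$ to each $u=\hat p_{m'}-\hat p_m$. With probability at least $1-e^{-\ell}$, for all $m'\in I$,
$$2n\xi(u)\le C\sqrt n\|u\|\big(\ell+\ell^{-3}\sqrt{k_m+k_{m'}}\big)\le\frac2\ell(R_m+R_{m'})+C\ell^3+C\ell^{-5}(k_m+k_{m'}).$$
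The first two terms of (4) sum to $R_m/n-\|p_T\|^2-2\xi(\hat p_m)$. Hence, for large $n$, minimality gives
$$\Big(1-\frac2\ell\Big)R_{\hat m}+\ell^4\,1\{\hat m\ne0\}\le\Big(1+\frac2\ell\Big)R_m+\frac{2k_m}\ell+\ell^4\,1\{m\ne0\}+C\ell^3 .$$
If $m=0$, the right side is $O(\ell^3)$ by (5), which forces $\hat m=0$. Thus in both cases $R_{\hat m}$ satisfies the bound claimed for $n\chi^2$.

Finally, (2) gives
$$\Delta:=\int(\hat u-p)^2/p\le\frac{R_{\hat m}}{n(1-\eta_n)}+\frac{2C_0}n=O(L^3/n).$$
The number $a=\int\hat u$ satisfies $|a-1|\le\sqrt\Delta$. Therefore $\chi^2(p,\hat p)=(\Delta-(a-1)^2)/a^2\le(1+o(1))\Delta$. ∎

### 2.2 The Hall model of arbitrary order

Let $\mathscr H$ consist of the distributions on $[c,\infty)$ with $F(c)=0$ and
$$1-F(x)=\int_{[1,\infty)}(x/c)^{-\gamma t}\,\frac{\mu(dt)}{\gamma t},\qquad x\ge c.$$
Here $c,\gamma>0$, and $\mu$ is a finite signed measure such that
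$$\mu\{1\}>0,\qquad p_\mu(y):=\int e^{-\gamma ty}\mu(dt)>0\quad\text{for all }y\ge0. \tag{6}$$
The function $p_\mu$ is the density of $\log(X/c)$. Model (1), with density positive at $c$, corresponds to $\operatorname{supp}\mu\subset\{1,\rho+2\}$.

For a finite multiset $S\subset(0,\infty)$ and a compact set $\Lambda\subset[1,\infty)$, define
$$B_S(z)=\prod_{s\in S}\frac{|z-s|}{z+s},\qquad \tau(\Lambda)=\inf_{S\ne\emptyset}\,\max_{t\in\Lambda}B_S(2t-1)^{1/|S|}<1 .$$
The number $\tau(\Lambda)$ is a hyperbolic capacity. Section 5 gives its value for intervals. We consider three types of subclass of $\mathscr H$.

**(a) Finite order.** Here $\operatorname{supp}\mu\subset\Lambda$, where $\Lambda\ni1$ is finite and has at least two points. Put
$$D_n=2\log\log n.$$

**(b) Bounded exponents.** Here $\operatorname{supp}\mu\subset\Lambda$, where $\Lambda\ni1$ is compact and $\tau(\Lambda)>0$. Put
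$$D_n=\frac{\log n}{2\log(1/\tau(\Lambda))}.$$

**(c) Unbounded exponents.** Here $\int v\,d|\mu|<\infty$, where $v:[1,\infty)\to[1,\infty)$ is any non-decreasing function. Put
$$D_n=\frac1{\pi^2}\int_1^\infty\log_+\frac n{t\,v^2(t)}\,\frac{dt}t .$$
The choice $v\equiv1$ gives all of $\mathscr H$, with $D_n=(\log n)^2/(2\pi^2)$.

**Theorem 1** *Let $X_1,X_2,\dots$ be i.i.d. with distribution $F$.*

*(i) There is one sequence of estimators $\hat F_n=\hat F_n(X_1,\dots,X_n)$ such that, for every class of type (a), (b) or (c) and every $F$ in that class,*
$$\limsup_{n\to\infty}\frac n{D_n}\chi^2(F,\hat F_n)\le1\quad\text{a.s.}$$

*(ii) Fix such a class and the values of $c$ and $\gamma$. For every sequence of estimators $\tilde F_n$, which may use this information, the class contains an $F$ with these values for which*
$$\limsup_{n\to\infty}\frac n{D_n}\chi^2(F,\tilde F_n)\ge1\quad\text{a.s.}$$

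## 3 Estimation of the Hall distribution

This section proves part (i). Constants and $o(1)$ terms are non-random. They may depend on $F$, on the class, and on a fixed $\varepsilon\in(0,1)$.

By (6), the function $e^{\gamma y}p_\mu(y)$ is continuous and positive on $[0,\infty]$, with value $\mu\{1\}$ at infinity. Hence $p_\mu(y)\asymp e^{-\gamma y}$, the function $\log p_\mu$ is uniformly continuous, and
$$P(y):=\int_y^\infty p_\mu\sim\gamma^{-1}\mu\{1\}e^{-\gamma y},\qquad y\to\infty. \tag{7}$$

### 3.1 Pilot estimators

Put $\hat c=\min_{i\le n}X_i$, $\delta=\log(\hat c/c)$ and $W=nF(\hat c)$. Then $\mathbf P(W>x)\le e^{-x}$. Delete the minimum and keep the other values $\log(X_i/\hat c)$ in their original order. Given $\hat c$, they are i.i.d. with density
$$p(y)=p_\mu(y+\delta)/P(\delta).$$
We estimate $F$ by the law $F_n^\circ$ of $\hat ce^Y$, where $Y$ has the density $\hat p$ of Section 2.1. A change of variables gives
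$$n\chi^2(F,F_n^\circ)=\frac{W+n\chi^2(p,\hat p)}{1-W/n}. \tag{8}$$

The first $M$ values are used to choose $q$, $T$ and $(V_m)$. The other $N+M$ values are used in Section 2.1. Let $P_M(y)$ be the proportion of the first $M$ values that exceed $y$, and let
$$\Omega_n=\Big\{W\le\ell,\ \ \sup_{y\ge0}|P_M(y)-P(y)|\le n^{-2/5}\Big\}.$$
If $W\le\ell$, then $\delta=O(\ell/n)$. In that case $p/p_\mu\to1$ uniformly, and the tail function of $p$ differs from $P$ by $O(\ell/n)$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\mathbf P(\Omega_n^c)\le2e^{-\ell}$ for large $n$.

Define
$$y_1=\min\{y\ge0:P_M(y)\le n^{-1/10}\},\qquad\tilde\gamma=\frac1{y_1}\log\frac{P_M(y_1)}{P_M(2y_1)},\qquad T=\frac L{\tilde\gamma},$$
$$q(y)=\begin{cases}L\,\big(P_M(y)-P_M(y+1/L)\big),&0\le y\le y_1,\\ q(y_1)e^{-\tilde\gamma(y-y_1)},&y>y_1.\end{cases}$$
If one of these quantities is undefined or fails to be positive, let $F_n^\circ$ be a fixed distribution.

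**Lemma 1** *On $\Omega_n$, for large $n$, we have $\tilde\gamma-\gamma=o(1/L)$ and $q(y)\asymp e^{-\tilde\gamma y}$ on $[0,\infty)$, and (2) holds.*

*Proof.* Continuity of $P$ gives $|P(y_1)-n^{-1/10}|\le n^{-2/5}$. By (7), $y_1\sim L/(10\gamma)$ and $P(2y_1)\asymp n^{-1/5}$. Thus $P_M(y_1)/P_M(2y_1)=(1+o(1))e^{\gamma y_1}$, which proves the first claim.

On $[0,y_1]$, the value $q(y)$ differs from $L\int_y^{y+1/L}p_\mu$ by at most $2Ln^{-2/5}$, whereas $p_\mu(y)\ge C^{-1}n^{-1/10}$. So $q/p_\mu\to1$ uniformly there. Since $e^{\gamma y}p_\mu(y)$ converges at infinity,
$$q(y)=(1+o(1))\,p(y)\,e^{(\gamma-\tilde\gamma)y}\quad\text{uniformly in }y\ge0 .$$
This proves the second claim and the first part of (2). The integral in (2) is $O(e^{-(2\gamma-\tilde\gamma)T}+e^{-(2\tilde\gamma-\gamma)T})=O(1/n)$. ∎

### 3.2 The approximating spaces

Let $\mathscr E_S$ be the span of the functions $y^ie^{-sy}$, where $s\in S$ and $i\ge0$ is less than the multiplicity of $s$. Write $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$.

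**Lemma 2** *For $S\neq\emptyset$, $z,y>0$ and $g\in\mathscr E_S$,*
$$\inf_{g'\in\mathscr E_S}\|e^{-z\,\cdot}-g'\|_2^2=\frac{B_S(z)^2}{2z},\qquad g(y)^2\le|S|\min\Big(\frac1y,\,2\max S\Big)\|g\|_2^2 .$$

*Proof.* List $S$ as $s_1,\dots,s_k$. Let $\phi_j\in\mathscr E_S$ have Laplace transform
$$\Phi_j(z)=\frac{\sqrt{2s_j}}{z+s_j}\prod_{i<j}\frac{z-s_i}{z+s_i}.$$
These functions are orthonormal by Plancherel's theorem. Indeed, the factors in the product have modulus one on the imaginary axis, and for $i<j$ the function $\Phi_j(z)\Phi_i(-z)=O(|z|^{-2})$ has no pole in the right half-plane. The identity $4zs=(z+s)^2-(z-s)^2$ makes $\sum_j\Phi_j(z)^2$ telescope to $(1-B_S(z)^2)/(2z)$. This proves the first formula.

Now let $K(y)=\sum_j\phi_j(y)^2=\sup_g g(y)^2/\|g\|_2^2$. For $h>0$, the shift $g\mapsto g(\cdot+h)$ preserves $\mathscr E_S$ and does not increase the norm. So $K$ is non-increasing. The second formula follows from $\int K=k$ and $K(0)=2\sum_js_j$. ∎

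We use the spaces
$$V_S=\{y\mapsto e^{-\tilde\gamma y/2}g(\tilde\gamma y/2):g\in\mathscr E_S\},$$
with $S$ taken from the following list. Elements larger than $n/L$ are deleted from every multiset.

1. *The multiset $S_0$, with index $0$.* Let $\tilde r$ be the largest $k\le\ell$ such that $|\det(P_M(i+j))_{0\le i,j<k}|>n^{-1/5}$. Solve the system
$$\sum_{j=0}^{\tilde r-1}\beta_jP_M(i+j)=-P_M(i+\tilde r),\qquad0\le i<\tilde r.$$
For each root $\zeta\in(0,e^{-\tilde\gamma/2})$ of $\zeta^{\tilde r}+\sum_j\beta_j\zeta^j$, put two copies of $-2\tilde\gamma^{-1}\log\zeta-1$ in $S_0$.

2. *Repeated multisets.* Fix an enumeration $Q_1,Q_2,\dots$ of the non-empty finite multisets of positive rationals. For all $i\le L$ and $r\le L^2$, include the union of $r$ copies of $Q_i$.

3. *Graded multisets.* Let $\omega=1+\ell^{-1/2}$ and $\Gamma=\{\lceil\omega^j\rceil:j\ge0\}\cap[1,L]$. For an integer $1\le i\le L$, let $i_*$ be the largest element of $\Gamma$ not exceeding $i$. Note that $i_*\ge i/\omega$. For each integer $1\le J\le L$ and each map $\nu:\Gamma\to\Gamma\cup\{0\}$, include
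$$S(J,\nu)=\{\exp(i-J+j/\nu(i_*)):\ 1\le i\le L,\ 0\le j<\nu(i_*)\}.$$

Since $|\Gamma|=O(\ell^{1/2}\log L)$, the list has at most $1+L^3+L(|\Gamma|+1)^{|\Gamma|}\le e^\ell$ members for large $n$.

Work on $\Omega_n$. If $u\in V_S$ corresponds to $g$, then $\|u\|\asymp\|g\|_2$ by Lemma 1. If also $\max S\le n/L$, Lemma 2 gives, for $y\le T$,
$$\Big(\frac{u(y)}{q(y)}\Big)^2\le C|S|\,e^{\tilde\gamma y}\min\Big(\frac1{\tilde\gamma y},\frac nL\Big)\|u\|^2\le C|S|\frac nL\|u\|^2 .$$
The last step uses that $e^x/x$ increases on $[1,L]$. Applying this to the union of two multisets proves (3). Thus (A) holds on $\Omega_n$, and Proposition 1 applies conditionally on $\hat c$ and the pilot sample.

Put $z(t)=2t\gamma/\tilde\gamma-1$. For large $n$, we have $|\log z(t)-\log t|\le1$ for all $t\ge1$. The density $p$ is represented by the measure $e^{-\gamma t\delta}\mu(dt)/P(\delta)$, whose variation is at most $2|\mu|$. Minkowski's inequality and Lemma 2 yield
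$$d_S:=\operatorname{dist}(p,V_S)\le C\int B_S(z(t))\,t^{-1/2}\,|\mu|(dt). \tag{9}$$

### 3.3 Approximation errors

**Lemma 3** *On $\Omega_n$, for large $n$, the following holds. In case (a), $|S_0|+nd_{S_0}^2=O(1)$. In cases (b) and (c), some multiset $S$ of the second or third kind satisfies*
$$|S|\le(1+\varepsilon+o(1))D_n,\qquad nd_S^2=o(D_n).$$

*Proof. Case (a).* Let $\mu$ have exactly $r$ atoms $t_1,\dots,t_r$. By its Vandermonde factorization, the matrix $(P(i+j))_{0\le i,j<k}$ is invertible for $k=r$ and singular for $k>r$. For $k\le\ell$, replacing $P$ by $P_M$ changes the determinant by at most $k\,k!\,n^{-2/5}=o(n^{-1/5})$. Hence $\tilde r=r$.

With $P$ in place of $P_M$, the polynomial defining $S_0$ has the simple roots $e^{-\gamma t_i}$. The actual roots are therefore real and lie within $O(n^{-2/5})$ of these. So $|S_0|=2r$ and $B_{S_0}(z(t_i))=O(n^{-4/5})$. Now apply (9).

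*Case (b).* Put $\tau'=\tau(\Lambda)^{1/(1+\varepsilon)}$. By continuity, some $Q_i$ satisfies $\max_\Lambda B_{Q_i}(2t-1)<(\tau')^{|Q_i|}$. For large $n$, the same holds with $z(t)$ in place of $2t-1$. Let $S$ consist of $\lceil L/(2|Q_i|\log(1/\tau'))\rceil$ copies of $Q_i$. Then $|S|\le(1+\varepsilon)D_n+O(1)$, and $B_S(z(t))^2\le1/n$ on $\Lambda$. By (9), $nd_S^2=O(1)$.

*Case (c).* For every fixed $U$, we have $\pi^2D_n\ge U(L-U-2\log v(e^U))$. Hence $D_n/L\to\infty$. Put $G(w)=\log\coth(|w|/2)$. Then
$$-\log B_S(z)=\sum_{s\in S}G(\log z-\log s),\qquad\int_{\mathbb R}G=4\sum_{j\text{ odd}}j^{-2}=\frac{\pi^2}2. \tag{10}$$
Choose an integer $J$ and a Lipschitz function $0\le G_0\le G$, supported in $[2-J,J-2]$, with $2\int G_0\ge\pi^2/(1+\varepsilon)$. Define
$$H(w)=\big(L-\log L-2J-w-2\log v(e^w)\big)_+\quad(w\ge0),\qquad H(w)=H(0)\quad(w<0).$$
This function is non-increasing. For $i\in\Gamma$, let $\nu(i)$ be the least element of $\Gamma\cup\{0\}$ that is at least $(1+\varepsilon)\pi^{-2}H(i-2J)$. Such rounding replaces a number $a$ by at most $\omega a+1$. Therefore $S=S(J,\nu)$ satisfies
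$$|S|\le L+\frac{\omega(1+\varepsilon)}{\pi^2}\sum_{i\ge1}H(i/\omega-2J)\le\omega^2(1+\varepsilon)D_n+O(L).$$

Let $w=\log t\ge0$ and suppose that $H(w)>0$. The support of $G_0(\log z(t)-\cdot)$ is covered by at most $2J$ of the cells $[i-J,i-J+1)$, with indices $1\le i\le w+2J<L-\log L$. No nodes were deleted from these cells. Each contains
$$\nu(i_*)\ge(1+\varepsilon)\pi^{-2}H(w)$$
equally spaced points $\log s$. In each cell, the sum of $G_0(\log z(t)-\log s)$ differs from $\nu(i_*)$ times the corresponding integral by at most the Lipschitz constant of $G_0$.

By (10), it follows that $B_S(z(t))^2\le Ce^{-H(w)}$. This bound is trivial when $H(w)=0$. Consequently,
$$B_S(z(t))^2\le Ct\,v^2(t)L/n\quad\text{for all }t\ge1,$$
and (9) gives $nd_S^2=O(L)=o(D_n)$. ∎

### 3.4 The almost sure bounds

In cases (b) and (c), apply Proposition 1 with $x=\ell$ and the multiset from Lemma 3. Since $\ell^4=o(D_n)$, identity (8) gives
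$$\mathbf P\big(n\chi^2(F,F_n^\circ)>(1+2\varepsilon)D_n\big)\le4e^{-\ell} \tag{11}$$
for large $n$.

In case (a), put $x_n=(1+\varepsilon)\log L$. On $\Omega_n\cap\{W\le2x_n\}$, apply Proposition 1 with $m=0$ and $x=x_n-W/2$. Outside an event of conditional probability at most $2e^{-x}$,
$$W+n\chi^2(p,\hat p)\le W+2(1+\varepsilon)x+C\le2(1+\varepsilon)x_n+C.$$
Since $Ee^{W/2}\le2$, for large $n$ we obtain
$$\mathbf P\big(n\chi^2(F,F_n^\circ)>(1+\varepsilon)^3D_n\big)\le2e^{-\ell}+e^{-2x_n}+4e^{-x_n}=O(L^{-1-\varepsilon}). \tag{12}$$

Let $n_j=\lceil e^{j/\log j}\rceil$ for $j\ge3$, and define
$$\hat F_n=F^\circ_{n_j},\qquad n_j\le n<n_{j+1}.$$
For every $\varepsilon$, the bounds (11) and (12) are summable along $(n_j)$. Also $n_{j+1}/n_j\to1$, and $D_n$ is non-decreasing. The Borel–Cantelli lemma proves part (i). ∎

## 4 Optimality of the constants

Fix $c$ and $\gamma$, and work with $Y_i=\log(X_i/c)$. We use submodels
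$$p_\theta=p_0(1+\theta\cdot h),\qquad E_0h=0,\qquad E_0hh^\top=I_k, \tag{13}$$
where $h$ is bounded. Given a distribution estimator, let $\tilde\theta_n$ be the mean of $h$ under it. If $|\theta\cdot h|\le\eta<1$, Bessel's inequality in $L^2(p_0)$ gives
$$|\tilde\theta_n-\theta|^2\le(1+\eta)\chi^2(F_\theta,\tilde F_n). \tag{14}$$

### 4.1 Models of infinite order

**Lemma 4** *In (13), let $k$ and $h$ depend on $n$, with $k\to\infty$ and $\sqrt{k/n}\,\sup|h|\to0$. Let $\varepsilon\in(0,1)$ and $A=32/\varepsilon$. Then, for any estimators $\tilde\theta_n$,*
$$\inf_{|\theta|\le A\sqrt{k/n}}\mathbf P_\theta\big(n|\tilde\theta_n-\theta|^2\le(1-\varepsilon)k\big)\to0.$$

*Proof.* Put $a=\sqrt n\,\theta$ and $U=n^{-1/2}\sum_ih(Y_i)$. Let $\mathbb B_r$ be the centred ball of radius $r\sqrt k$. The following estimates are uniform in $a\in\mathbb B_A$.

We have $|\theta|\le\sup|\theta\cdot h|\to0$. Thus under $\mathbf P_\theta$, the vector $U$ has mean $a$ and covariance $\Sigma=I_k+o(1)$ in operator norm. Moreover,
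$$\operatorname{Var}|U-a|^2\le4n^{-1}\sup|h|^2\operatorname{tr}\Sigma+2\operatorname{tr}\Sigma^2=O(k).$$
Hence $|U-a|^2=k+o_P(k)$. The sum $\sum_i(\theta\cdot h(Y_i))^2$ has mean $|a|^2+o(k)$ and variance $o(k)$. Expanding the logarithm gives
$$\log\frac{d\mathbf P_\theta}{d\mathbf P_0}=a\cdot U-\frac{|a|^2}2+o_P(k)=\frac{|U|^2-k}2+o_P(k).$$
So, with probability tending to one, $U\in\mathbb B_{A+2}$ and this logarithm is at most $(|U|^2-k)/2+\varepsilon k/8$.

Average the probability in the lemma over $a\in\mathbb B_A$, and change the measure to $\mathbf P_0$ on this event. For a given sample, the values of $a$ with small error lie in a ball of radius $\sqrt{(1-\varepsilon)k}$. The average is therefore at most
$$o(1)+(1-\varepsilon)^{k/2}A^{-k}e^{-k/2+\varepsilon k/8}\,E_0\big[e^{|U|^2/2}1\{U\in\mathbb B_{A+2}\}\big]. \tag{15}$$

A standard Gaussian vector lies in $\mathbb B_2$ with probability at least $1/2$. Hence for $U\in\mathbb B_{A+2}$,
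$$e^{|U|^2/2}\le2(2\pi)^{-k/2}\int_{\mathbb B_{A+4}}e^{b\cdot U-|b|^2/2}\,db .$$
On $\mathbb B_{A+4}$, Taylor's formula gives $E_0e^{b\cdot U}\le e^{|b|^2/2+o(k)}$. Also $\operatorname{vol}\mathbb B_r\le r^k(2\pi e)^{k/2}$. The second term of (15) is thus at most
$$2(1-\varepsilon)^{k/2}(1+4/A)^ke^{\varepsilon k/8+o(k)}\le2e^{-\varepsilon k/4+o(k)}\to0.\qquad∎$$

We treat (b) and (c) together, putting $v\equiv1$ in (b) and $\Lambda=[1,\infty)$ in (c). Let $\mathscr M$ be the set of measures in the class, with norm $\|\mu\|_v=\int v\,d|\mu|$. It is described by the conditions
$$\int\frac{\mu(dt)}{\gamma t}=1,\qquad\inf_{y\ge0}e^{\gamma y}p_\mu(y)>0.$$
So $\mathscr M$ is a non-empty open subset of a closed affine hyperplane in a Banach space. In particular, it is a Baire space.

*Step 1: the dimension.* Put $n'=n/L^{10}$ and $k=\lceil D_{n'}\rceil-1$. We claim that $k\sim D_n$, which is clear in case (b). In case (c), let $w_n$ be the length of the interval of $w\ge0$ on which $L-w-2\log v(e^w)>0$. Monotonicity of $v$ gives $\pi^2D_n\ge w_n^2/2$. Hence
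$$D_n-D_{n'}\le10w_n\log L=O(\sqrt{D_n}\log L)=o(D_n).$$

Next, every multiset $S$ of size $k$ satisfies
$$\sup_{t\in\Lambda}\frac{B_S(2t-1)^2}{t\,v^2(t)}\ge\frac1{Cn'}. \tag{16}$$
In case (b), this follows from $\tau(\Lambda)^{2k}>1/n'$. In case (c), suppose that the supremum is at most $1/n'$. Then (10) gives
$$2\sum_{s\in S}G(\log(2t-1)-\log s)\ge\log_+\frac{n'}{t\,v^2(t)},\qquad t\ge1.$$
Integrating against $d\log(2t-1)\ge dt/t$ gives $k\ge D_{n'}$, a contradiction.

*Step 2: a submodel near any point.* Fix $\mu_0\in\mathscr M$, with density $p_0$, and use the norm $\|u\|_0^2=\int u^2/p_0$. The functions $\psi_t(y)=e^{-\gamma ty}/v(t)$, $t\in\Lambda$, have bounded norms. They are linearly independent, and there are infinitely many of them.

Choose $t_0,\dots,t_k\in\Lambda$ so that the Gram determinant of the $\psi_{t_i}$ is at least half its supremum. Let $E_i$ be the span of the $\psi_{t_j}$ with $j\ne i$. Replacing $t_i$ by any $t$ at most doubles the determinant. Since $p_0\asymp e^{-\gamma y}$, Lemma 2 and (16) give
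$$\operatorname{dist}^2(\psi_{t_i},E_i)\ge\tfrac12\sup_{t\in\Lambda}\operatorname{dist}^2(\psi_t,E_i)\ge\frac1{Cn'}.$$
Thus, for fixed $A$, every $u=\sum_ia_i\psi_{t_i}$ with $\|u\|_0\le A\sqrt{k/n}$ satisfies
$$\sum_i|a_i|\le Ck^{3/2}\sqrt{n'/n}=O(L^{-2}),\qquad\sup|u|/p_0=O(L^{-2}). \tag{17}$$

The functions in this span with $\int u=0$ form a space of dimension $k$. Write an orthonormal basis of it as $p_0h_1,\dots,p_0h_k$. This gives a submodel (13). By (17), Lemma 4 applies, and the measures corresponding to $|\theta|\le A\sqrt{k/n}$ lie in $\mathscr M$ within $O(L^{-2})$ of $\mu_0$. By (14), for each $\varepsilon$ there are $\mu_n\to\mu_0$ in $\mathscr M$ with
$$\mathbf P_{\mu_n}\big(n\chi^2(F_{\mu_n},\tilde F_n)>(1-2\varepsilon)D_n\big)\to1. \tag{18}$$

*Step 3: a fixed distribution.* For $j\ge2$, let
$$\mathscr O_j=\bigcup_{n\ge j}\Big\{\mu\in\mathscr M:\ \mathbf P_\mu\big(n\chi^2(F_\mu,\tilde F_n)>(1-1/j)D_n\big)>1-1/j\Big\}.$$
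This set is dense by (18). To see that it is open, let $\mu'\to\mu$, so that $p_{\mu'}/p_\mu\to1$ uniformly. For fixed $n$, the sample laws then converge in total variation, and the losses converge for every sample. By Fatou's lemma, each probability above is lower semicontinuous in $\mu$.

By Baire's theorem, $\bigcap_j\mathscr O_j$ is dense. For $\mu$ in this intersection, there are $n(j)\ge j$ for which the corresponding events have probabilities tending to one. Almost surely, infinitely many of them occur. This proves part (ii) in cases (b) and (c), and in fact for a residual set of measures. ∎

### 4.2 Models of finite order

Since $|\Lambda|\ge2$, the class contains an open line segment of densities. Fix $\varepsilon\in(0,1)$. Near any of its points, the segment has the form (13) with $k=1$, $|\theta|\le\theta_0$ and $|\theta h|\le\varepsilon$. Give $\theta$ the uniform prior, and put $\kappa=(1+\varepsilon)^2/(1-\varepsilon)^2$.

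The second derivative of the log-likelihood at $\vartheta$ is $-\sum_ih(Y_i)^2/(1+\vartheta h(Y_i))^2$. By the strong law, it almost surely lies in $[-\kappa n,-n/\kappa]$ for all $\vartheta$ and all large $n$. The score at the true $\theta$ is $o(n)$, so the posterior mode $\theta_n^*$ converges to $\theta$ and is eventually interior. The posterior density at any admissible point $\theta_n^*+u$ is then at least
$$\sqrt{n/(2\pi\kappa)}\,e^{-\kappa nu^2/2}.$$

Put $N_j=(j!)^2$, $r_j=\sqrt{2\kappa^{-1}\log j}$ and $\mathscr F_j=\sigma(Y_1,\dots,Y_{N_j})$. For large $j$, each of the two intervals $\theta^*_{N_j}\pm N_j^{-1/2}[r_j-1,r_j]$ has posterior mass at least $1/(j\sqrt{2\pi\kappa})$. One of them is at distance at least $(r_j-1)N_j^{-1/2}$ from $\tilde\theta_{N_j}$. Therefore
$$\sum_j\mathbf P\big(\sqrt{N_j}\,|\tilde\theta_{N_j}-\theta|\ge r_j-1\ \big|\ \mathscr F_j\big)=\infty\quad\text{a.s.} \tag{19}$$

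Let $\bar h_j$ be the average of $h(Y_i)$ over $i\le N_{j+1}$. By Chebyshev's inequality, the event $\{\sqrt{N_j}\,|\bar h_j-\theta|>1\}$ has probability at most $2/(j+1)^2$. Almost surely, these events occur finitely often and their conditional probabilities given $\mathscr F_j$ are summable. Hence the series (19) still diverges for the events
$$\big\{\sqrt{N_j}\,|\tilde\theta_{N_j}-\bar h_j|\ge r_j-2\big\}\in\mathscr F_{j+1}.$$
By Lévy's conditional Borel–Cantelli lemma, they occur infinitely often. So $\sqrt{N_j}\,|\tilde\theta_{N_j}-\theta|\ge r_j-3$ infinitely often.

Since $\log\log N_j\sim\log j$, inequality (14) and Fubini's theorem give, for almost every $\theta$,
$$\limsup_{n\to\infty}\frac{n\chi^2(F_\theta,\tilde F_n)}{2\log\log n}\ge\frac1{\kappa(1+\varepsilon)}\qquad\mathbf P_\theta\text{-a.s.}$$
Cover the segment by countably many such neighbourhoods, and let $\varepsilon\to0$ along a sequence. Part (ii) then holds at almost every point of the segment. This completes the proof of Theorem 1. ∎

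## 5 Examples

**The two-term model.** For (1) with $\rho=1/2$, the bound in [21] is $o(n^{-3/5+\varepsilon})$. If the density is positive at $c$, Theorem 1 gives $(2+o(1))\log\log n/n$ for every $\rho>-1$, with no parameter known. The borderline case of a density vanishing at $c$ is not covered.

**An interval of exponents.** Let $\Lambda=[1,R]$ with $R>1$, and put $\kappa=1/(2R-1)$. Let $\mathsf K$ be the complete elliptic integral of the first kind, as a function of the modulus. Zolotarev's theorem (see [1]) gives
$$\lim_{k\to\infty}\ \min_{|S|=k}\ \max_{1\le z\le1/\kappa}B_S(z)^{2/k}=\exp\Big(-\frac{2\pi\mathsf K(\kappa)}{\mathsf K(\sqrt{1-\kappa^2})}\Big).$$
By submultiplicativity, this limit equals $\tau(\Lambda)^2$. Hence
$$D_n=\frac{\mathsf K(\sqrt{1-\kappa^2})}{2\pi\mathsf K(\kappa)}\log n .$$
Allowing every exponent between $\gamma$ and $2.5\gamma$ gives an optimal bound of about $0.279\log n/n$.

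**Pareto mixtures.** Let $1-F(x)=\int(x/c)^{-\lambda}\Pi(d\lambda)$, where $\Pi$ is a probability measure on $[\gamma,\infty)$ with an atom at $\gamma$. Suppose that $\Pi$ has a finite moment of order $1+a$ for some $a\ge0$. Taking $v(t)=t^a$ gives
$$\limsup_{n\to\infty}\frac{n\,\chi^2(F,\hat F_n)}{(\log n)^2}\le\frac1{2\pi^2(1+2a)}\quad\text{a.s.}$$

**Convergent tail expansions.** Condition a Burr, Fréchet or Student variable on exceeding a sufficiently large fixed $c$. Its measure $\mu$ is then carried by an arithmetic progression, with masses decaying at least geometrically. Case (c) applies with $v(t)=e^{at}$ for small $a>0$, and $D_n\sim\pi^{-2}\log n\,\log\log n$.

In the last two examples, the optimality in Theorem 1 refers to the whole signed class determined by $v$, not to these subfamilies.
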